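# Determinant completeness and formula lower bounds for the overfitting of threshold classifiers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ishkina gave a polynomial recurrence for the probability of overfitting and the complete cross-validation of a one-dimensional threshold classifier on $L$ objects. We study how far this recurrence can be replaced by a closed formula, for pessimistic empirical risk minimization with training and testing samples of equal size. Consider expressions built by sums and products from arbitrary integer-valued functions of boundedly many parameters of the chain, with products nested to a fixed depth $d$. We prove that, for infinitely many $L$, such an expression for the numerator of either functional has size $\exp(\Omega(L^{1/(4d)}))$, while size $\exp(O(L^{1/d}\log L))$ suffices. We also prove that calculating either functional, at any fixed rational level of overfitting in $(0,1)$, is equivalent to calculating the integer determinant under uniform $\mathsf{TC}^0$ reductions. Hence a fixed formula with sums and products of polynomial range, division, rounding and comparisons exists if and only if the determinant is in uniform $\mathsf{TC}^0$.

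**Keywords:** combinatorial theory of overfitting, complete cross-validation, threshold classifier, lattice paths, determinant, circuit lower bounds.

**Mathematics Subject Classification:** 68Q32, 68Q17, 05A15

## 1. Introduction

Suppose that $L$ distinct points of the real line carry binary labels. A learner sees a random half of them and selects a threshold with the fewest errors on that half. The other half is used for testing. The complete cross-validation $CCV$ is the expected error rate on the testing half. The probability of overfitting $Q_\varepsilon$ is the probability that this rate exceeds the training error rate by at least $\varepsilon$.

As the threshold moves, the classifiers form a *direct chain*. For monotone and unimodal chains, Vorontsov [2] expressed $Q_\varepsilon$ by short sums of binomial coefficients. For general chains there are upper bounds of a similar form [3, 4], which are far from exact in the experiments of [1, 5]. Ishkina [1] calculated both functionals exactly for every chain in $O(L^5)$ operations, by a recurrence that counts lattice paths. Later work treats further functionals [5] and fits a surrogate model to avoid running the recurrence [6]. It is natural to ask whether the recurrence can be solved, giving a formula like those of [2] for all chains. We know of no earlier lower bound for this problem.

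We give two answers, for pessimistic tie-breaking and any fixed $\varepsilon\in(0,1)$.

The first is unconditional. It concerns integer expressions for the numerators of the functionals, built by sums and products from functions of boundedly many parameters of the chain. Suppose that products are nested to a fixed depth $d$, and that the expression is correct on all chains whose best classifier makes at most $m$ errors. Then size $L^{O(m^{1/d})}$ suffices (Theorem 2), and size $\exp(\Omega(m^{1/(2d)}))$ is necessary for suitable $L$ of any order from $m^2$ upwards (Theorem 3).

The second identifies the complexity of the problem when $\varepsilon$ is rational. Calculating $Q_\varepsilon$ or $CCV$ is equivalent to calculating the determinant of an arbitrary integer matrix, under uniform $\mathsf{TC}^0$ reductions. This remains true if a relative error $2^{-L^\gamma}$ is allowed, for any fixed $\gamma>0$ (Theorem 4). Thus even a formula with division, rounding and comparisons would imply $\mathsf{TC}^0=\mathsf{NL}$ (Theorem 5).

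Both answers come from one construction. Isolated mislabelled objects can be placed so that the path count, taken modulo a prime, executes an arbitrary sequence of additions between registers.

Several ingredients are known. Lemma 1 is a modular relative of the Narayana–Kreweras determinant for paths under a staircase, see [7]. The register programs are of the kind used by Ben-Or and Cleve [8]. The last step in Theorem 3 is the method of Razborov [9] and Smolensky [10], applied to arithmetic circuits modulo 2 as in [11]. For the use of complexity and parity to rule out formulas in enumeration, see Pak's survey [12]. Logarithmic-space upper bounds for classical counting functions are studied in [13].

### 1.1. Main definitions

We identify the objects, in increasing order, with the elements of $\mathbb X=\{1,\dots,L\}$. The labels form a word $w=w_1\dots w_L$ in the letters $+$ and $-$, which we also read as $\pm1$. The threshold classifier $a_j$, $0\le j\le L$, errs on the pluses at positions $\le j$ and on the minuses at positions $>j$. Maximal runs of equal letters correspond to the monotonicity segments of the chain $a_0,\dots,a_L$.

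We write $|w|$ for the length of a word, $|w|_\pm$ for its numbers of pluses and minuses, and $(+)^k$, $(-)^k$ for runs. The notation $|Y|_\pm$ has the same meaning for a set $Y$ of positions. Put

$$S_j(Y)=\sum_{i\in Y,\ i\le j}w_i,\qquad h_j=\sum_{i\le j}w_i .$$

The numbers of errors of $a_j$ on a sample $X$ and on all objects are

$$n(a_j,X)=|X|_-+S_j(X),\qquad n(a_j,\mathbb X)=|w|_-+h_j. \tag{1}$$

The *noise* of $w$ is $\min_j n(a_j,\mathbb X)$.

Let $L=2l$. The training sample $X$ is a uniformly random $l$-subset of $\mathbb X$, and $\bar X=\mathbb X\setminus X$. A *minimizer* is a classifier with the fewest errors on $X$. It is *pessimistic* if no minimizer has more errors on $\bar X$. As in [1], the learning algorithm $\mu$ returns a pessimistic minimizer. We set

$$\widehat Q_\varepsilon(w)=\#\{X:\ n(\mu X,\bar X)-n(\mu X,X)\ge\varepsilon l\},\qquad \widehat{CCV}(w)=\sum_X n(\mu X,\bar X).$$

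Then $Q_\varepsilon=\widehat Q_\varepsilon/\binom Ll$ and $CCV=\widehat{CCV}/\big(l\binom Ll\big)$. Throughout, $F$ denotes either $CCV$ or $Q_\varepsilon$ with a fixed $\varepsilon\in(0,1)$, and the integer $\widehat F$ is its *numerator*.

**Definition 1.** A set $Y$ of positions of a word $w$ is *admissible* if $S_j(Y)\ge0$ for all $j$. It is *balanced* if, in addition, $S_{|w|}(Y)=0$. The number of balanced sets is denoted by $Z(w)$.

### 1.2. Schemes and explicit formulas

Let $\pi_0=0$. Let $\pi_j$ be the last position of the $j$-th run of $w$, with $\pi_j=L$ if there are fewer than $j$ runs. The *parameters* of the chain are the numbers

$$n(a_j,\mathbb X),\qquad \pi_j,\qquad n(a_{\pi_j},\mathbb X),\qquad 0\le j\le L.$$

**Definition 2.** Fix $L$. A *scheme of arity $r\ge 1$* is a finite sequence of integer-valued functions of $w\in\{+,-\}^L$, each of which is one of the following:

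1. an arbitrary integer-valued function of at most $r$ specified parameters;
2. an integer linear combination of earlier members;
3. a product of any number of earlier members.

The scheme calculates its last member. Its *size* is the number of members, and its *depth* is the largest number of nested products.

Binomial coefficients and hypergeometric sums with integer values, whose arguments involve at most $r$ parameters, are members of type 1. Schemes for different $L$ need not be related.

**Definition 3.** An *explicit formula* is a finite expression, the same for all $L$. It is built from integer constants, $L$, index variables and the letters $w_i$ by means of

- the four arithmetic operations and the integer part;
- the indicator $[\,\cdot\le\cdot\,]$;
- the operators $\sum_{i=0}^{L^k}$ and $\prod_{i=0}^{L^k}$ with constant $k$.

Division by zero and letters with an index outside $\mathbb X$ give zero.

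The parameters of the chain are expressible in this way. So are factorials, binomial coefficients and hypergeometric distribution functions of polynomially bounded arguments.

### 1.3. Formulation of problem

We ask how large a scheme of a given depth for $\widehat F$ must be, and whether $F$ has an explicit formula.

## 2. Simulation of programs by balanced sets

### 2.1. The recurrence modulo a prime

Let $p$ be a prime, $q$ a power of $p$, and $1\le N<q$. Given integers $0\le k_u\le q-2$ for $0\le u<N$, consider the word

$$W=B_0B_1\cdots B_{N-1},\qquad B_u=(+)^{q-1-k_u}\,(-)\,(+)^{k_u}. \tag{2}$$

We associate with it a weighted acyclic graph on the nonnegative integers. For $u<N$ and $j\ge1$, the weight of the edge $u\to u+j$ is the coefficient of $x^j$ in $1-(1-x)^{k_u}\in\mathbb F_p[x]$. Let $z_v\in\mathbb F_p$ be the sum, over all paths from $0$ to $v$, of the products of their edge weights. In particular, $z_0=1$.

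**Lemma 1.** $Z(W)\equiv(-1)^Nz_N\pmod p$.

*Proof.* For a word $w$ let $f_w(x)=\sum_Y x^{S_{|w|}(Y)}$, the sum being over the admissible sets. Then $Z(w)=f_w(0)$, and appending a letter gives

$$f_{w+}=(1+x)f_w,\qquad f_{w-}=f_w+\frac{f_w-f_w(0)}x. \tag{3}$$

Let $f_v$ be the polynomial of the first $v$ blocks, and let $Z_v=f_v(0)$. By (3),

$$xf_{v+1}=(1+x)^qf_v-Z_v(1+x)^{k_v}.$$

In the ring $\mathbb F_p[x]/(x^q)$ we have $(1+x)^q=1$. Since $f_0=1$, induction in this ring gives

$$x^vf_v=1-\sum_{u<v}Z_u\,x^u(1+x)^{k_u}.$$

For $1\le v\le N<q$, comparing the coefficients of $x^v$ yields

$$(-1)^vZ_v\equiv-\sum_{u<v}(-1)^uZ_u\cdot(-1)^{v-u}\binom{k_u}{v-u}\pmod p.$$

The numbers $z_v$ satisfy the same recurrence as $(-1)^vZ_v$, by splitting off the last edge of a path. The initial values also agree. □

**Example 1.** Let $p=2$, $q=4$ and $(k_0,k_1)=(2,0)$. Then $W=(+)(-)(+)^5(-)$ has $1+7+5=13$ balanced sets, counted by size. The only edge of nonzero weight is $0\to2$, so $z_2=1$.

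If $b$ is a power of $p$, including $b=1$, then $(1-x)^b=1-x^b$ over $\mathbb F_p$. Omitting the edges of weight zero, we get three useful kinds of vertices.

- If $k_u=0$, no edge leaves $u$.
- If $k_u=b$, the only edge is $u\to u+b$, of weight 1.
- If $k_u=b+B$ for distinct powers $b,B$ of $p$, there are edges to $u+b$ and $u+B$ of weight 1, and an edge to $u+b+B$ of weight $-1$.

### 2.2. Register programs

**Definition 4.** A *program* $\Pi$ has $R\ge2$ integer registers $\rho_0,\dots,\rho_{R-1}$, with initial values $1,0,\dots,0$, and $T\ge1$ instructions

$$\rho_{j_t}:=\rho_{j_t}+\xi_t\rho_{i_t},\qquad i_t\ne j_t,\quad t=0,\dots,T-1.$$

The numbers $\xi_t\in\{0,1\}$ are its *switches*. The output $\Pi(\xi)$ is the final value of $\rho_0$.

**Theorem 1.** *For every program $\Pi$ and prime $p$ there are numbers $N<2p^3RT$ and $q\le pN$, and words $W_\xi$ of the form (2), such that*

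$$Z(W_\xi)\equiv\Pi(\xi)\pmod p\qquad\text{for all }\xi.$$

*Each switch affects only the position of the minus in one block, and different switches affect different blocks. In such a block the minus is never the first or the last letter.*

*Proof.* Let $b$ be the least power of $p$ with $b\ge R$. Put $B=p^2b\ge4b$ and $N=2BT$, and let $q$ be the least power of $p$ exceeding $N$. The bounds on $N$ and $q$ follow.

Instruction $t$ occupies the vertices $o+u$, where $o=2Bt$ and $0\le u<2B$. Write $i=i_t$ and $j=j_t$, and choose $\delta\in\{1,\dots,b-1\}$ with $\delta\equiv j-i\pmod b$. Note that $b+i+\delta<B$. Define

$$k_{o+u}=\begin{cases}
B+b\,\xi_t[u=i], & 0\le u<b,\\
1, & b+i\le u<b+i+\delta,\\
b, & b+i+\delta\le u<B,\ \ u\equiv j \pmod b,\\
B, & B\le u<B+b,\\
0 & \text{otherwise.}
\end{cases}$$

All these numbers are at most $B+b\le q-2$. The switch $\xi_t$ affects only $k_{o+i}\in\{B,B+b\}$, which proves the claims about the switches.

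For every $u<b$ there is a path $o+u\to o+B+u\to o+2B+u$ of weight 1. If $\xi_t=1$, two more edges leave $o+i$. One ends at $o+B+b+i$, which has no outgoing edges. The other ends at $o+b+i$. From there the only continuation takes $\delta$ steps of length 1, then steps of length $b$ up to $o+B+j$, and then one step to $o+2B+j$. All weights on this route equal 1.

The only edges leaving the interval $[o,o+2B)$ are $o+B+u\to o+2B+u$ with $u<b$. No edge joins two vertices of $[o,o+b)$. Therefore

$$z_{o+2B+u}=z_{o+u}+\xi_t[u=j]\,z_{o+i},\qquad 0\le u<b,$$

and $z_u=[u=0]$ for $u<b$. By induction, $z_{2Bt+u}$ is the value of $\rho_u$ modulo $p$ after $t$ instructions, for every $u<R$. Thus $z_N\equiv\Pi(\xi)$. Since $N$ is even, Lemma 1 completes the proof. □

## 3. Reduction to the functionals of overfitting

The functionals mix the contributions of all classifiers, and they fix the size of the training sample. We isolate $Z(w)$ by comparing two chains.

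In this section $w$ is an arbitrary word of length $\lambda\ge1$, $p$ is a prime, and $H$ is a power of $p$. An *extension* of $w$ is a word $u_1wu_2$, where $u_1$ and $u_2$ depend on $w$ only through $|w|_+$ and $|w|_-$. We use the congruence

$$(1+x)^{AH+j}\equiv(1+x^H)^A(1+x)^j\pmod p. \tag{4}$$

### 3.1. Probability of overfitting

**Lemma 2.** *Let integers $0\le\alpha<\beta$ satisfy $\varepsilon\le1-\alpha/\beta<2\varepsilon$. There is a constant $C_0=C_0(\varepsilon,\alpha,\beta)$ with the following property. If $H\ge C_0\lambda$, then $w$ has extensions $V',V''$ of the same even length $L\in[H,2(\beta+1)H]$, with noise at most $|w|_-+1$, such that*

$$\widehat Q_\varepsilon(V')-\widehat Q_\varepsilon(V'')\equiv\binom{\alpha+\beta}{\alpha}Z(w)\pmod p.$$

*Proof.* Put

$$j_0=\Big\lceil\frac{\lambda+2}{1-\varepsilon}\Big\rceil,\qquad l=\beta H+j_0,\qquad P=\lfloor(1-\varepsilon)l\rfloor-\alpha H.$$

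The number $\theta=(1-\varepsilon)\beta-\alpha$ lies in $[0,\varepsilon\beta)$, and $\lambda+2\le P\le\theta H+\lambda+3$. With $s=P-1-|w|_+\ge1$, let

$$v'=w\,(+)^s(+)(-),\qquad v''=w\,(+)^s(-)(+).$$

Both words have $P$ pluses and the same length $\lambda'\le\theta H+2\lambda+4$. Choose $C_0$ so large that $j_0<H$ and $\lambda'<\varepsilon l$. Put $k=2l-\lambda'$ and

$$V'=(-)^kv',\qquad V''=(-)^kv''.$$

Their length $L=2l$ is in the stated range, and $a_k$ makes $|w|_-+1$ errors.

Let $V=(-)^kv$ be either of these words. For a training sample $X$, let $Y$ be its part in $v$. Overfitting occurs exactly when some minimizer is overfitted. A classifier $a_i$ with $i>k$ makes at most $\lambda'<\varepsilon l$ errors in total, so it is never overfitted. If $Y$ is not admissible for $v$, all minimizers are of this kind.

Suppose that $Y$ is admissible. Since $|Y|<l$, the sample meets $\{1,\dots,k\}$; let $j$ be its last element there. Then $a_j$ is the leftmost minimizer, and it makes $|Y|_-$ training errors. Among the minimizers with index at most $k$ it has the most errors in total, namely $2l-P-j$. Hence overfitting occurs if and only if $2l-P-j-2|Y|_-\ge\varepsilon l$, that is,

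$$j\le l+\alpha H-2|Y|_-.$$

The right-hand side is positive, because $2|Y|_-\le|Y|<l$. It is also at most $2l-\varepsilon l<k$. So the remaining $l-|Y|$ training objects can be chosen freely up to this position, and

$$\widehat Q_\varepsilon(V)=\sum_{Y\text{ admissible for }v}\binom{l+\alpha H-2|Y|_-}{l-|Y|}. \tag{5}$$

Match the subsets of $v'$ and $v''$ by exchanging the last two positions. This preserves $|Y|$ and $|Y|_-$. It preserves admissibility as well, unless $Y$ contains both positions and the rest of $Y$ is balanced. Such a set is admissible for $v'$ only. The balanced sets of $w(+)^s$ are those of $w$, and they satisfy $|Y|=2|Y|_-$. Therefore

$$\widehat Q_\varepsilon(V')-\widehat Q_\varepsilon(V'')=\sum_{Y\text{ balanced for }w}\binom{(\alpha+\beta)H+j_0-|Y|-2}{\alpha H}.$$

Here $0\le j_0-|Y|-2<H$. By (4), every term is congruent to $\binom{\alpha+\beta}\alpha$. □

**Remark 1.** Formula (5) also holds for the algorithm that returns the leftmost minimizer. Thus our lower bounds for $Q_\varepsilon$ apply to that algorithm too.

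### 3.2. Complete cross-validation

**Lemma 3.** *If $H\ge16\lambda$, then $w$ has extensions $V',V''$ of the same even length $L\in[H,2H]$, with noise at most $|w|_-$, such that*

$$\widehat{CCV}(V')-\widehat{CCV}(V'')\equiv Z(w)\pmod p.$$

*Proof.* Let $M$ be the largest even number less than $H$. Over $\mathbb F_p$, the polynomial $(1+x)^M$ equals $(1+x^H)/(1+x)$ for odd $p$, and $(1+x^H)/(1+x^2)$ for $p=2$. In both cases

$$\binom Mi\equiv1\pmod p\qquad\text{for even }i,\quad 0\le i\le M. \tag{6}$$

Choose $k\in\{\lambda+1,\lambda+2\}$ so that $l=M/2+k+1+|w|_-$ is even. Put $g=k+1-|w|_++|w|_-$, so that $2\le g\le2\lambda+3$. Let

$$s=M+g,\qquad v=(-)^k\,w\,(+)^s,\qquad V'=v\,(+),\qquad V''=(-)\,v.$$

Both words have length $L=2l$. The threshold just before $w$ makes $|w|_-$ errors. From $H\ge16\lambda$ we obtain

$$0\le s-H\le2\lambda+2<H/2<l-\lambda<l<M. \tag{7}$$

In particular, $H\le L\le 2H$.

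Identify the additional letters of $V'$ and $V''$ as one object $*$. Both families contain all classifiers of $v$, and these are correct on $*$. Each family has one further classifier, which errs on $*$ and agrees elsewhere with a classifier of $v$, its *twin*. The twin is the last classifier of $v$ for $V'$, and the first one for $V''$.

If $*\in X$, the further classifier is not a minimizer, so both words give the same number of testing errors. If $*\notin X$, it raises this number by one when its twin is a pessimistic minimizer for $v$, and otherwise leaves it unchanged. Since $l>k+\lambda$, the sample then meets the run $(+)^s$, so the last classifier of $v$ is not a minimizer. Thus $\widehat{CCV}(V'')-\widehat{CCV}(V')$ counts the samples $X\not\ni*$ for which the first classifier $a_0$ of $v$ is a pessimistic minimizer.

By (1), $a_0$ is a minimizer exactly when $X$ avoids $(-)^k$ and its part $Y$ in $w$ is admissible. The classifiers with more errors in total than $a_0$ are those whose threshold lies after the $g$-th letter of $(+)^s$. One of them is also a minimizer exactly when $Y$ is balanced and $X$ avoids the first $g$ letters of $(+)^s$. Hence

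$$\widehat{CCV}(V'')-\widehat{CCV}(V')=\sum_{Y\text{ admissible}}\binom{s}{l-|Y|}-\sum_{Y\text{ balanced}}\binom{M}{l-|Y|}.$$

By (7), we have $s-H<l-|Y|<H$, so (4) shows that every term of the first sum vanishes modulo $p$. In the second sum $l-|Y|$ is even, so every term is congruent to 1 by (6). □

### 3.3. Required precision

The next lemma shows that $O(\lambda\log L)$ significant digits of the functionals determine the differences above.

**Lemma 4.** *In the setting of Lemma 3, or of Lemma 2 with $\varepsilon=1-\alpha/\beta$, there is an explicit rational $K>0$ such that $K\big(F(V')-F(V'')\big)$ is an integer and*

$$KF(V'),\ KF(V'')\le L^{6\lambda+12}.$$

*Proof.* In Lemma 2 we now have $\theta=0$, so $\lambda'\le2\lambda+4$. Put

$$G=\frac{l!\,(\alpha H+\lambda')!}{(l+\alpha H-\lambda')!},\qquad K=G\binom Ll.$$

With $t=|Y|$ and $e=|Y|_-$, a term of (5) multiplied by $G$ equals

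$$\frac{(l+\alpha H-2e)!}{(l+\alpha H-\lambda')!}\cdot\frac{l!}{(l-t)!}\cdot\frac{(\alpha H+\lambda')!}{(\alpha H+t-2e)!}.$$

Since $0\le2e\le t\le\lambda'$, this is a product of $2\lambda'$ positive integers not exceeding $L$. There are at most $2^{\lambda'}$ terms. So $KQ_\varepsilon$ is an integer not exceeding $L^{3\lambda'}$, for both words.

In Lemma 3, the quantity $l\big(CCV(V'')-CCV(V')\big)$ is the probability of an event. The event depends only on which of $\lambda''=1+k+\lambda+g\le4\lambda+6$ specified objects lie in $X$. Its probability is therefore an integer divided by $L(L-1)\cdots(L-\lambda''+1)$. Since $CCV\le1$, we can take $K=l\,L!/(L-\lambda'')!\le L^{4\lambda+7}$. □

## 4. Size of schemes

### 4.1. Upper bound

We first write the calculation as a matrix product. This is a crude variant of the dynamic programming in [1].

For a prefix $u$ of $w$ and a set $Y$ of its positions, let $(\sigma,-\eta)$ be the lexicographically least of the pairs $(S_j(Y),-h_j)$, $0\le j\le|u|$. Define the *state* as

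$$\big(|u|_+,\ |u|_-,\ |Y|_+,\ |Y|_-,\ \sigma,\ \eta\big)\in\{-L,\dots,L\}^6.$$

The next state is determined by the current one, the next letter, and whether that letter joins $Y$. Let the entries of the matrices $M_+$ and $M_-$ count the choices that lead from one state to another.

By (1), the final state determines $|X|$, $n(\mu X,X)=|X|_-+\sigma$ and $n(\mu X,\mathbb X)=|w|_-+\eta$. Hence

$$\widehat F(w)=e_0^{\mathsf T}M_{w_1}\cdots M_{w_L}\,\varphi. \tag{8}$$

Here $e_0$ marks the zero state. The integer vector $\varphi$ lists the contribution to $\widehat F$ of a set with each final state, which is zero if $|X|\ne l$.

**Theorem 2.** *For every even $L$, $1\le m\le L$ and $d\ge1$, there is a scheme of arity 2, depth at most $d$ and size $L^{O(m^{1/d})}$ that calculates $\widehat F$ on all words of length $L$ with noise at most $m$. The implied constant is absolute.*

*Proof.* Deleting the errors of the best classifier leaves at most two runs, and restoring a letter adds at most two. So the word has at most $2m+2$ runs.

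The product of the matrices in (8) over the $j$-th run is determined by the signed length $n(a_{\pi_j},\mathbb X)-n(a_{\pi_{j-1}},\mathbb X)$ of that run. It is the identity if there is no such run. Its entries are therefore members of type 1.

Multiply these matrices in consecutive groups of at most $k=\lceil(2m+2)^{1/d}\rceil$, in $d$ rounds. Each entry of a group product is a sum of $L^{O(k)}$ products of entries. Finally, take the linear combination given by $\varphi$. □

### 4.2. Lower bound

**Theorem 3.** *Let $F$ be $CCV$ or $Q_\varepsilon$ with $\varepsilon\in(0,1)$. There is a constant $C$, depending only on $F$, such that for all $m\ge192$ and $L_0\ge Cm^2$ some even $L\in[L_0,CL_0]$ has the following property. If a scheme of arity $r$, depth $d$ and size $s$ calculates $\widehat F$ on all words of length $L$ with noise at most $m$, then*

$$r\,(\log_2s+6)^d\ge\frac{\sqrt m}{64}.$$

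*Proof.* *Step 1: the words.* Let $\nu=\lfloor(m-1)/32\rfloor$. Consider the program with two registers that executes, for $i=1,\dots,\nu$, the two instructions

$$\rho_1:=\rho_1+\xi_i\rho_0,\qquad \rho_0:=\rho_0+\xi_i\rho_1,$$

with both switches set to the same variable $\xi_i$. Modulo 2, a pair with $\xi_i=1$ acts by the cycle $(1,0)\to(0,1)\to(1,1)\to(1,0)$. So the output is even exactly when $|\xi|=\sum_i\xi_i\equiv1\pmod3$.

Apply Theorem 1 with $p=2$. In its proof $b=2$, $B=8$ and $N=32\nu\le m-1$. The words $W_\xi$ have $N$ minuses and a common length $\lambda\le2m^2$.

Let $H$ be the least power of 2 with $H\ge L_0$. For $CCV$, apply Lemma 3. For $Q_\varepsilon$, apply Lemma 2 with $\beta=2^k$ and $\alpha=\beta-1$, where $k\ge0$ satisfies $\varepsilon\le2^{-k}<2\varepsilon$. The coefficient $\binom{2\beta-1}{\beta-1}$ is odd. For large $C$ we obtain words $V'_\xi,V''_\xi$ of a common length $L\in[L_0,CL_0]$, with noise at most $m$, such that

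$$1+\widehat F(V'_\xi)-\widehat F(V''_\xi)\equiv\big[\,|\xi|\equiv1 \bmod 3\,\big]\pmod 2. \tag{9}$$

*Step 2: each parameter of these words depends on at most one variable.* The added prefix and suffix do not depend on $\xi$. A switch moves one minus within its block. So the number of errors of a classifier can depend on that switch only if the threshold lies strictly inside the block.

The moving minus always has pluses on both sides within the block. It therefore produces exactly two run ends inside the block, and their ordinal numbers among all run ends do not depend on $\xi$. All other run ends are fixed. This proves the claim for all three kinds of parameters.

Substitute $V'_\xi$ and $V''_\xi$ into two copies of the scheme and reduce modulo 2. Every member of type 1 becomes a function of at most $r$ variables, hence a polynomial over $\mathbb F_2$ of degree at most $r$. The right-hand side of (9) is obtained from these polynomials by sums and at most $2s$ products, nested to depth at most $d$.

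*Step 3: approximation by a polynomial* [9]. Let $\tau=\lceil\log_2s\rceil+5$. Replace each product $\prod_ig_i$ by

$$\prod_{j=1}^{\tau}\Big(1+\sum_{i\in I_j}(1+g_i)\Big),$$

where the $I_j$ are independent uniformly random sets of indices. For fixed values $g_i\in\mathbb F_2$, the replacement is wrong with probability at most $2^{-\tau}$. For each $\xi$, the final value is thus wrong with probability at most $2s\,2^{-\tau}\le1/16$. So some polynomial of degree at most $D=r\tau^d$ agrees with (9) outside a set of at most $2^\nu/16$ points.

*Step 4: the degree is large* [10]. Let $\nu'=\nu-2\ge m/64$. Fix the last two variables to $00$, $10$ and $11$ in turn. We obtain three polynomials of degree at most $D$ that agree with the indicators of the three residues of $|\xi|$ modulo 3 on a common set $E\subseteq\{0,1\}^{\nu'}$, with $|E|\ge\frac34\,2^{\nu'}$.

Let $\omega\in\mathbb F_4$ have order 3. Then $\omega^{|\xi|}$ agrees on $E$ with a polynomial of degree at most $D$. Both $\zeta_i=\omega^{\xi_i}$ and $\zeta_i^{-1}$ are affine functions of $\xi_i\in\{0,1\}$, and the monomials $\prod_{i\in I}\zeta_i$ span all functions $E\to\mathbb F_4$. For $|I|>\nu'/2$ we write

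$$\prod_{i\in I}\zeta_i=\omega^{|\xi|}\prod_{i\notin I}\zeta_i^{-1}.$$

So every function on $E$ is a multilinear polynomial of degree at most $\nu'/2+D$. Comparing dimensions and using $\binom{\nu'}i\le2^{\nu'}/\sqrt{\nu'}$, we get

$$\frac34\le\frac12+\frac{D+1}{\sqrt{\nu'}}.$$

Since $D\ge1$, this gives $D\ge\sqrt{\nu'}/8\ge\sqrt m/64$. □

Take $L_0=Cm^2$ in Theorem 3 and $m=L$ in Theorem 2. This gives the following statement.

**Corollary 1.** *Fix an arity $r\ge2$, and consider schemes that calculate $\widehat F$ on all words of length $L$. Along an infinite sequence of even $L$:*

1. *for every fixed depth $d\ge1$, the least size lies between $\exp(\Omega(L^{1/(4d)}))$ and $\exp(O(L^{1/d}\log L))$;*
2. *polynomial size requires depth $\Omega(\log L/\log\log L)$, and is attained at depth $O(\log L)$.*

## 5. Complexity of the calculation

By $\mathsf{TC}^0$ we mean DLOGTIME-uniform threshold circuits of constant depth and polynomial size. A *reduction* is such a circuit family with oracle gates. Rational numbers are given as pairs of binary integers. We use three known facts.

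**(A)** Sums and products of polynomially many binary integers, and division with remainder, are in $\mathsf{TC}^0$ [14]. Hence so are factorials of polynomially bounded numbers, and Chinese remaindering with polynomially bounded primes.

**(B)** Three problems are reducible to one another: the determinant of an integer matrix, the product of a sequence of integer matrices, and the number of paths between two vertices of a topologically ordered acyclic digraph. This is the $\mathsf{GapL}$ characterization of the determinant, due to Damm, Toda, Valiant and Vinay; see [15, 16].

**(C)** A predicate of a word and of positions in it is in $\mathsf{TC}^0$ if and only if it is definable in first-order logic with majority quantifiers, the order of positions and the predicate BIT [17].

### 5.1. Equivalence with the determinant

**Theorem 4.** *Let $F$ be $CCV$ or $Q_\varepsilon$ with a fixed rational $\varepsilon\in(0,1)$, and let $\gamma>0$. The exact calculation of $F$ reduces to the integer determinant. Conversely, the integer determinant reduces to every rational-valued function $F^*$, with outputs of polynomial length, that satisfies*

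$$|F^*(w)-F(w)|\le2^{-L^\gamma}F(w) \tag{10}$$

*for all words of even length $L$ with noise at most $L^\gamma$. In particular, it reduces to $F$.*

*Proof.* The first claim follows from (8), (A) and (B).

For the converse, by (B) it suffices to find the number $A$ of paths from $0$ to $R-1$ in a digraph on $\{0,\dots,R-1\}$, $R\ge2$, whose edges $i\to j$ satisfy $i<j$. Consider the program with the instructions $\rho_j:=\rho_j+\xi_{ij}\rho_i$ for all $i<j$, in lexicographic order of $(i,j)$, followed by $\rho_0:=\rho_0+\rho_{R-1}$. Let $\xi_{ij}$ indicate the edge $i\to j$. When $\rho_i$ is first read, it holds the number of paths from $0$ to $i$. So the output is $1+A<2^R$.

For $Q_\varepsilon$, write $\varepsilon=1-\alpha/\beta$ and put $\kappa=\binom{\alpha+\beta}\alpha$. For $CCV$, put $\kappa=1$. Take the first $R$ primes not dividing $\kappa$. They are polynomially bounded in $R$, and their product is at least $2^R$. We treat them in parallel.

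For such a prime $p$, Theorem 1 gives a word $w$ of length $\lambda=R^{O(1)}$ with $Z(w)\equiv1+A\pmod p$. Let $H$ be the least power of $p$ with $H\ge c\lambda^c$. The integer constant $c$ is chosen so large that Lemma 2 or Lemma 3 applies, and that

$$2^{L^\gamma}>4L^{6\lambda+12}\qquad\text{for all }L\ge c\lambda^c.$$

The resulting words $V',V''$ have polynomial length and noise at most $\lambda+1\le L^\gamma$. Each of their letters is constant or is determined by a single $\xi_{ij}$. The formulas of Sections 2 and 3 specify this dependence by arithmetic on numbers of $O(\log R)$ bits. So both words are constructed in $\mathsf{TC}^0$.

By Lemma 4 and (10), the number $K\big(F^*(V')-F^*(V'')\big)$ differs by less than $1/2$ from the integer $K\big(F(V')-F(V'')\big)$. Using (A), we round it and recover $\widehat F(V')-\widehat F(V'')$ exactly. This difference is congruent to $\kappa(1+A)$ modulo $p$. We divide by $\kappa$ modulo $p$ and find $A$ by Chinese remaindering. □

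### 5.2. Existence of an explicit formula

**Theorem 5.** *For $F$ and $\gamma$ as in Theorem 4, the following statements are equivalent:*

1. *an explicit formula equals $F$ on all words of even length;*
2. *an explicit formula satisfies (10) on all words of even length $L$ with noise at most $L^\gamma$;*
3. *the integer determinant is in $\mathsf{TC}^0$.*

*Each of them implies $\mathsf{TC}^0=\mathsf{NL}$.*

*Proof.* Clearly 1 implies 2.

By (A) and induction on the expression, the value of an explicit formula is calculated in $\mathsf{TC}^0$ as an unreduced fraction of polynomial length. For a sum of fractions we use the product of the denominators. Thus 2 implies 3 by Theorem 4.

If 3 holds, then the integer $\widehat F<2^{2L}$ is calculated in $\mathsf{TC}^0$. By (C), its bits are defined by a first-order formula with majority quantifiers. We translate this into an explicit formula. Connectives become arithmetic operations on indicators, and quantifiers become comparisons of sums with thresholds. Powers of two are products, so BIT is expressed through the integer part. Summing the bits with weights $2^i$ and dividing by $\binom Ll$ or $l\binom Ll$ gives 1.

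Finally, 3 and (B) put reachability in ordered acyclic digraphs in $\mathsf{TC}^0$, and this problem is $\mathsf{NL}$-complete. □

## 6. Comparison with the known formulas

The words with zero noise give monotone and unimodal chains. Their numerators are functions of the single parameter $n(a_0,\mathbb X)$, and are thus schemes of size one. By Theorem 2, depth one and polynomial size still suffice for bounded noise. By Theorem 3, no bounded depth allows polynomial size at bounded arity once the noise reaches $L^\gamma$, however small $\gamma>0$ is.

The splitting and connectivity bound [4] is a sum over the classifiers. On a direct chain, the term of $a_j$, multiplied by $\binom Ll$, is an integer determined by $j$, $n(a_j,\mathbb X)$ and the lengths of the two descents starting at $a_j$. The indicator of given lengths is a product of functions of consecutive error counts. So this bound is a scheme of arity 2, depth one and polynomial size. Corollary 1 shows that no refinement of bounded arity, bounded depth and polynomial size is exact on all chains.

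The construction also applies to a classical count. Changing the signs of the letters in a set $Y$ turns the path $(h_j)$ into $(h_j-2S_j(Y))$. Hence $Z(w)$ counts the paths that lie weakly below $(h_j)$ and have the same ends. Equivalently, it counts the Young diagrams contained in the diagram with boundary word $w$. The Narayana–Kreweras formula expresses this number as a determinant of binomial coefficients [7]. That special determinant is as hard as the general one.

**Corollary 2.** *Counting the Young diagrams contained in a diagram given by its boundary word is equivalent to the integer determinant under $\mathsf{TC}^0$ reductions.*

*Proof.* By (3), $Z(w)$ is an entry of a product of integer matrices, so it reduces to the determinant by (B). For the converse, repeat the proof of Theorem 4, querying $Z(w)$ directly. □

## 7. Conclusion

For pessimistic empirical risk minimization with equal sample sizes, the recurrence of [1] cannot be replaced by integer schemes of bounded arity, bounded depth and polynomial size. For $CCV$, and for $Q_\varepsilon$ with rational $\varepsilon$, it can be replaced by an explicit formula exactly when the determinant is in $\mathsf{TC}^0$. The hard instances are almost separable: one threshold classifies all but $L^\gamma$ of the objects correctly.

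These results concern formulas and parallel depth. They give no lower bound on the exponent of the sequential running time, and they do not exclude coarse approximations such as the surrogate of [6]. It remains to close the gap between the exponents $m^{1/(2d)}$ and $m^{1/d}$, and to decide whether similar lower bounds hold for randomly placed noise.
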